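# The Size of Smoothly Complete Atomic Structure Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many machine-learning models of matter map the neighborhood of an atom to invariant features and pass them to a smooth decoder. For $n$ identical neighbors, about $6n$ features are known to distinguish all environments. We determine how many are needed when a smooth descriptor, fixed before the target is chosen, must reproduce every smooth invariant target through a smooth decoder, on compact sets of environments with distinct atoms. Approximation with $s$ derivatives takes $\Theta(n^s)$ features for each fixed $s\ge1$, and exact representation takes $2^{n+o(n)}$. The lower bounds persist for total energies summed over all centers, provided the model cutoff is less than twice that of the target. Tagging neighbors removes the exponential cost. With pseudoscalar features allowed, exact representation by a sum of pair energies takes $O(n^5)$ features, and by a sum of triplet energies $O(n^2)$. Neither exponent can be lowered. Away from collinear environments, $6n-8$ linear combinations of finite-resolution triplet density features suffice, which is optimal within a factor of two.

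---

A common way to build a symmetric model of an atomic property is to compute invariant features $\xi$ of a local environment and then apply a flexible function $F$ [1,2]. The descriptor $\xi$ is called complete if it distinguishes all environments that are unrelated by symmetry. Low-order correlations of the neighbor density fail this test [3,4]. Nigam, Pozdnyakov, Huguenin-Dumittan and Ceriotti [5] obtained completeness by describing the density relative to two tagged neighbors. They proposed two uses of these triplet features. One can pool them into an atom-centered latent vector that serves many targets, or one can write each target directly as a sum of triplet energies.

How long must an atom-centered feature vector be? The authors of Ref. [5] left this open, and expected a length close to the number of degrees of freedom. If the task is to distinguish environments, that expectation is correct: about $6n$ features suffice for $n$ neighbors [6,7], and short descriptors can often be inverted numerically [8]. An interatomic potential, however, is also used through its derivatives, which give forces, vibrational frequencies and anharmonic couplings. For this reason both $\xi$ and $F$ are chosen to be smooth. Distinguishing environments only guarantees a *continuous* decoder.

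In this Letter we determine the size of a complete representation when smoothness is required. The two uses of triplet features then turn out to differ exponentially (Table I).

An environment is a tuple $X=(\mathbf r_1,\dots,\mathbf r_n)$ of distinct nonzero vectors in $\mathbb R^3$, with $n\ge3$. We write $M_n$ for the set of environments. A *target* is a smooth ($C^\infty$) function on $M_n$ that is invariant under $G=O(3)\times S_n$. A *descriptor* is any smooth invariant map $\xi:M_n\to\mathbb R^D$. No restriction is placed on its body order or resolution, so $\xi$ may be the frozen invariant output of a smooth deep network.

We call $\xi$ **$s$-complete** if, for every target $f$ and compact $\Omega\subset M_n$, models $F\circ\xi$ with smooth $F$ approximate $f$ and its derivatives of order at most $s$ uniformly on $\Omega$. We call it **$\infty$-complete** if one can always achieve $f=F\circ\xi$ on $\Omega$. Let $D_s(n)$ be the least number of features of an $s$-complete descriptor.

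**Theorem 1.** *For $1\le s\le n-1$,*

$$\binom{n-1}{s}\le D_s(n)\le\binom{3n+s}{s}+3n. \tag{1}$$

*For exact representation,*

$$\frac{2^{n-1}}{n}\le D_\infty(n)\le 2^{\,n+O(n^{2/3}\log n)}. \tag{2}$$

*The upper bounds are achieved by polynomial features. The lower bounds also hold for descriptors that are invariant only under $SO(3)\times S_n$.*

Energies and forces thus need at most $6n+1$ features, and each further derivative costs a factor of order $n$. A latent space of 128 features, the size used in Ref. [5], cannot reproduce all Hessians for 18 neighbors, nor all cubic force constants for 12. Exact representation for 30 neighbors takes more than $7\times10^7$ features.

The mechanism behind the lower bounds is simple. Place $m$ neighbors on a regular polygon and the others on its axis, and displace the axial atoms sideways by complex amounts $z_j$. By symmetry, a monomial in the $z_j$ alone can appear in the Taylor series of a feature only if its degree is a multiple of $m$. A decoder therefore cannot produce the monomials of degree $m$ by multiplying features. It can only take linear combinations of those already present, and there are $\binom{n-1}{m}$ monomials to supply. The upper bound in Eq. (2) shows that no symmetry produces a larger exponential rate.

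One might hope to escape this obstruction by imposing a realistic density, by considering only ordinary point groups, or by summing over centers. It survives in each case, in the following form.

**Theorem 2.**

*(a) Restrict to environments inside the open ball of radius $R$ in which all atoms, including the center, are more than a unit distance apart. The number of features needed for $\infty$-completeness, maximized over $n$, is $\exp[\Theta(R\log R)]$ as $R\to\infty$. Here $n=O(R^3)$.*

*(b) If $X$ has a finite nontrivial point group $H$, matching the derivatives of order at most two of all targets at $X$ takes at least $(n-3)^2/(2|H|)$ features.*

*(c) Consider total energies $\sum_iF(\xi(A_i))$, where $\xi(A_i)\in\mathbb R^D$ is a smooth invariant function of the atoms within distance $\rho<2$ of atom $i$. Let $2\le s\le n-2$ and $D<\frac13\binom{n-1}{s}$. Then there are a smooth $(n+1)$-body potential with cutoff $1$, a cluster of $n+1$ atoms, and $c>0$ such that every smooth $F$ gives an error of at least $c$ in some force constant of order $s$ of that cluster.*

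We now turn to models that tag $N=1$ or $N=2$ neighbors and sum over the tags after decoding:

$$f(X)=\sum_{a}\psi\big(\xi(X;a)\big)\qquad\text{or}\qquad f(X)=\sum_{a\ne b}\psi\big(\xi(X;a,b)\big). \tag{3}$$

The first form is that of pair-energy models [9], and the second is the triplet model of Ref. [5]. The features are smooth, and invariant under proper rotations and under relabelings that carry the tags along. Pseudoscalars are allowed. Let $q_N(n)$ be the least number of fixed features for which every target has the form (3) on every compact set, with smooth $\psi$.

**Theorem 3.**

*(a) $q_1(n)=O(n^5)$, and $q_1(n)\ge n^{5-o(1)}$ as $n\to\infty$ through multiples of 12.*

*(b) $q_2(n)=O(n^2)$, and $q_2(n)\ge n^{2-o(1)}$.*

*(c) If one excludes collinear environments, in which all neighbors lie on a line through the center, the least number of triplet features is between $3n-3$ and $6n-8$. The upper bound is achieved by features $\sum_j\varphi(\mathbf r_a,\mathbf r_b,\mathbf r_j)$, where each $\varphi$ is an $SO(3)$-invariant polynomial of degree at most $n$ in each argument.*

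The features in (c) are linear combinations of the three-center, one-neighbor features of Ref. [5], taken with both parities and with radial functions $r^{l+2k}$, $l+2k\le n$. The exponent five in (a) comes from the icosahedron: if every neighbor lies on a fivefold axis, every choice of tag leaves a fivefold symmetry.

| Model | Target reproduced | Number of features |
|---|---|---|
| Atom-centered | values only [6,7] | $\Theta(n)$ |
| Atom-centered | with $s$ derivatives, fixed $s\ge1$ | $\Theta(n^s)$ |
| Atom-centered | exactly | $2^{n+o(n)}$ |
| Pair energies | exactly, $n$ a multiple of 12 | $n^{5+o(1)}$ |
| Triplet energies | exactly | $n^{2+o(1)}$ |
| Triplet energies | exactly, non-collinear environments | $3n-3$ to $6n-8$ |

TABLE I. Minimal size of a fixed smooth descriptor used with a smooth decoder.

The gap between the architectures is visible even when only energies are fitted.

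**Corollary 4.** *Let $\xi$ be a polynomial descriptor with $D<\binom{n-1}{s}$, where $2\le s\le n-1$. There are a polynomial target $f$, a compact set $\Omega$ of non-collinear environments, and $c>0$ such that every polynomial decoder of degree $L\ge1$ has uniform error at least $cL^{-s}$ on $\Omega$. Triplet energies with $6n-8$ features and polynomial decoders of degree $L$ achieve error $O(L^{-k})$ on $\Omega$ for every $k$.*

In summary, compressing an environment into one invariant vector is cheap for energies and forces, but exponentially expensive for exact smooth representation. Postponing the sum over tagged neighbors makes the cost polynomial. These are worst-case statements about descriptors shared between targets, and they do not constrain an encoder trained for a single target. They apply to hand-designed smooth descriptors and to frozen learned ones.

### Supporting Information

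Section I collects the classical results that we use. Section II characterizes $s$-complete descriptors for any compact group. Sections III and IV prove the results stated above, and Sec. V discusses their relation to earlier work.

---

## I. Summary of smooth invariants

Let a compact Lie group $K$ act orthogonally on a Euclidean space $V$, and let $U\subset V$ be open and invariant. The definitions of target, descriptor and $s$-completeness carry over to $U$. We use four published results.

**Slice theorem** [10]. Let $X\in U$ have stabilizer $H$, and let $\mathcal N$ be an $H$-invariant complement to the tangent space of its orbit. For a small ball $B\subset\mathcal N$, the map $[g,w]\mapsto g(X+w)$ is a diffeomorphism from $K\times_HB$ onto a neighborhood of the orbit, called a *tube*. Smooth invariant functions on the tube correspond to smooth $H$-invariant functions on $B$. The stabilizer of $X+w$ is the stabilizer of $w$ in $H$. Only finitely many conjugacy classes of stabilizers occur in $V$.

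**Schwarz's theorem** [11]. If $\sigma=(\sigma_1,\sigma_2,\dots)$ is a finite set of generators of $\mathbb R[V]^K$, every smooth invariant function on $V$ is a smooth function of $\sigma$. In particular, $\sigma$ is $\infty$-complete on $U$.

**Noether's bound** [12]. The polynomial invariants of a finite group $H$ are generated in degree at most $|H|$.

**Zero-sum theorem** [13]. There is an absolute constant $C_0$ such that any set of at least $C_0\sqrt{|H_0|}$ distinct elements of a finite abelian group $H_0$ has a nonempty subset with product $1$.

The slice theorem gives an **extension principle**. Let $W\subset V$ be an $H$-invariant subspace that meets the tangent space of the orbit only in $0$. Then every $H$-invariant polynomial on $W$ agrees near $0$ with $w\mapsto f(X+w)$, for a target $f$ supported in an arbitrarily small tube. To see this, choose $\mathcal N\supset W$, compose the polynomial with the orthogonal projection onto $W$, and multiply by an invariant cutoff.

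We next define a generalized gradient at $X$. Write $w=(u,w')$, with $u$ in the fixed subspace $\mathcal N^H$ and $w'$ orthogonal to it. Let $\mathcal R_+$ be the positive-degree part of $\mathbb R[\mathcal N]^H$. Choose minimal homogeneous generators $\tau$ of this ring, consisting of the coordinates of $u$ and of polynomials in $w'$. Their classes form a basis of $\mathcal R_+/\mathcal R_+^2$.

For $1\le s\le\infty$, split $\tau=(\tau',\tau'')$, where $\tau'$ contains the generators of degree at most $s$. Let $e_s(X)$ be their number. By Schwarz's theorem for $H$, a target can be written near $w=0$ as $f(X+w)=\Gamma(\tau',\tau'')$ with $\Gamma$ smooth. Set

$$\lambda_X(f)=\frac{\partial\Gamma}{\partial\tau'}(0)\in\mathbb R^{e_s(X)}.$$

Modulo $\mathcal R_+^2$, the Taylor term of $f(X+w)$ of degree $d\ge1$ is $\sum_{\deg\tau_j=d}\partial_j\Gamma(0)\,\tau_j$. Hence $\lambda_X(f)$ does not depend on the choice of $\Gamma$. It is a linear function of finitely many derivatives of $f$ at $X$, all of order at most $s$. The chain rule gives

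$$\lambda_X(F\circ\xi)=\sum_{p=1}^D\partial_pF(\xi(X))\,\lambda_X(\xi_p). \tag{S1}$$

## II. Proof of a Completeness Criterion

### A. Separation and a rank condition

**Lemma 1.** *Let $1\le s\le\infty$. A descriptor is $s$-complete on $U$ if and only if it separates orbits and the vectors $\lambda_X(\xi_p)$ span $\mathbb R^{e_s(X)}$ for every $X\in U$.*

*Proof of necessity.* Targets separate orbits, so $\xi$ must do so. By the extension principle, $\lambda_X$ maps the targets onto $\mathbb R^{e_s(X)}$. By Eq. (S1), it maps all models into the span of the $\lambda_X(\xi_p)$, which is closed. This span must therefore be the whole space. The argument uses only derivatives at $X$.

*Proof of sufficiency.* Near $X$, write $\xi=\Xi(\tau',\tau'')$. The spanning condition says that $\Xi(\cdot,0)$ is an immersion at $0$. It has a smooth local left inverse $\Lambda$, which we extend to $\mathbb R^D$. On a small tube $T$ we then have

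$$\Lambda(\Xi(\tau',0))=\tau'. \tag{S2}$$

We may assume that the compact set $\Omega$ is invariant.

First let $s=\infty$, so that $\tau''$ is empty. For $X\in\Omega$, Eq. (S2) gives $f=(\Gamma\circ\Lambda)\circ\xi$ on a tube $T$ about $X$. Since $\xi$ separates orbits, $\xi(X)$ has a neighborhood disjoint from the compact set $\xi(\Omega\setminus T)$. Finitely many such neighborhoods cover $\xi(\Omega)$. A partition of unity subordinate to them combines the local decoders into one that is valid on $\Omega$.

Now let $s$ be finite. Let $\mathcal A$ be the space of targets that can be approximated on $\Omega$ with $s$ derivatives. Call $X$ *good* if $\mathcal A$ contains all targets supported in some invariant neighborhood of $X$. By invariant partitions of unity, a target whose support is compact and consists of good points lies in $\mathcal A$. It therefore suffices to show that every point is good.

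Suppose otherwise. Among the bad points choose $X$ whose stabilizer $H$ has the least dimension and, subject to that, the fewest components. Points outside $\Omega$ are good, so $X\in\Omega$. Take a compact invariant neighborhood $\Omega'\subset U$ of $\Omega$, a tube $T\subset\Omega'$ satisfying Eq. (S2), and the tube $T_1$ of half the radius. By separation, there is a smooth $\theta$ on $\mathbb R^D$ that equals $1$ near $\xi(X)$ and vanishes on $\xi(\Omega'\setminus T_1)$.

Let $f=\Gamma(\tau',\tau'')$ be supported in the part of $T_1$ where $\theta\circ\xi=1$. Put $F(y)=\theta(y)\Gamma(\Lambda(y),0)$. Define $g=f-F\circ\xi$ on $T$ and $g=0$ elsewhere. Then $g$ is a compactly supported target that equals $f-F\circ\xi$ on $\Omega'$. On $T$, Eq. (S2) gives

$$g=\theta(\xi)\Big[\Gamma(\tau',\tau'')-\Gamma\big(\Lambda(\Xi(\tau',\tau'')),0\big)\Big]=O(|\tau''|)=O(|w'|^{s+1}).$$

Since $g$ is smooth, its derivatives of order $j\le s$ are $O(|w'|^{s+1-j})$.

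Let $\beta$ be a compactly supported smooth function equal to $1$ near $0$. By the product rule, $g_\delta=g\,[1-\beta(|w'|/\delta)]$ converges to $g$ with $s$ derivatives as $\delta\to0$. On the support of $g_\delta$ we have $w'\ne0$, so the stabilizers there are conjugate to proper closed subgroups of $H$. These points are good by the choice of $X$. Hence $g_\delta$, $g$ and $f$ lie in $\mathcal A$, and $X$ is good, a contradiction. ∎

### B. The number of features

**Lemma 2.** *Let $E_s=\max_{X\in U}e_s(X)$. Every $s$-complete descriptor has at least $E_s$ features. Conversely, $\Pi\sigma$ is $s$-complete for almost every matrix $\Pi$ whose number of rows satisfies*

$$D\ge\max(E_s+\dim V,\ 2\dim V+1).$$

*Proof.* The first statement follows from Lemma 1.

For the second, let $\phi$ be a smooth, nowhere zero, vector-valued map on a manifold of dimension less than $D$. The pairs $(y,\Pi)$ with $\Pi\phi(y)=0$ form a manifold of smaller dimension than the space of matrices. Its projection to that space has measure zero. Thus $\Pi\phi$ is nowhere zero for almost every $\Pi$.

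Applying this to $\sigma(X)-\sigma(Y)$, on the open set where it is nonzero, gives separation.

For the spanning condition, let $J(X)$ be the matrix with rows $\lambda_X(\sigma_i)$. It is injective by Lemma 1. At the points $X+u$, with $u\in\mathcal N^H$ small, we may use the same slice and the same generators, translating the linear ones. Then $J(X+u)$ is smooth in $u$. Apply the observation above to $J(X+u)v$ with $|v|=1$, a family of dimension at most $\dim V+E_s-1$. For almost every $\Pi$, all the matrices $\Pi J(X+u)$ are injective.

The points $X+u$ represent all orbits in the tube whose stabilizers are conjugate to $H$. Countably many tubes suffice for each of the finitely many stabilizer types. Lemma 1 now applies. ∎

## III. Proof of the Atom-Centered Bounds

Here $V=\mathbb R^{3n}$ and $K=G$. Since the atoms are distinct, the stabilizer of an environment can be identified with its point group.

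Counting monomials gives $E_s\le\binom{3n+s}{s}$, so Lemma 2 proves the upper bound in Eq. (1). At an environment without symmetry, gradients of targets span a space of dimension $3n-3$. This proves the lower bound for $s=1$.

### A. Rings and axial atoms

Fix $m\ge2$. A *ring* is an orbit of $m$ off-axis atoms under rotation by $2\pi/m$ about the vertical axis. Let $X$ be a union of sets $O_0,\dots,O_k$ lying on distinct spheres about the origin. Each set is a ring or a single atom on the axis. We require $O_0$ to be a ring at nonzero height, with an atom at azimuth zero.

Keep $O_0$ fixed, and translate each other $O_l$ horizontally by $z_l\in\mathbb C$. No nonzero infinitesimal rotation fixes $O_0$, so this space $W=\mathbb C^k$ meets the tangent space of the orbit only in $0$.

The point group of $X$ preserves every $O_l$ and fixes the centroid of $O_0$. It therefore acts on $W$ by maps $z\mapsto\zeta z$, and possibly $z\mapsto\zeta\bar z$, with $\zeta^m=1$. By the extension principle, each $\operatorname{Re}z^\alpha$ with $|\alpha|=m$ is the restriction of a target near $X$.

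For a smooth function $g$, let $\hat g$ be the Taylor series of its restriction to $X+W$, with all terms containing a conjugate variable deleted. This operation respects sums and products. Let $v(g)$ be the vector of coefficients of $\hat g$ in degree $m$.

Invariance under the rotation by $2\pi/m$ and under relabeling implies that $\hat\xi_p$ contains only degrees divisible by $m$. A product of two series $\hat\xi_p-\xi_p(X)$ thus starts in degree at least $2m$. Expanding $F$ about $\xi(X)$ gives

$$v(F\circ\xi)=\sum_{p=1}^D\partial_pF(\xi(X))\,v(\xi_p). \tag{S3}$$

The vectors $v(\operatorname{Re}z^\alpha)$ are linearly independent, each being half a coordinate vector. Approximating the derivatives of order $m$ of all targets at $X$ therefore requires

$$D\ge\binom{k+m-1}{m}. \tag{S4}$$

One ring and $k=n-m$ axial atoms give $D\ge\binom{n-1}{m}$. Taking $m=s$ proves the lower bound in Eq. (1). Taking the largest binomial coefficient proves the lower bound in Eq. (2). Reflection invariance of $\xi$ was not used.

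### B. Counting the invariants of all point groups

To finish Theorem 1, it suffices by Lemma 2 to prove $e_\infty(X)\le2^n\Delta$. Throughout this subsection, $\Delta$ denotes a factor $\exp[O(n^{2/3}\log n)]$ that may change from line to line.

Restriction maps $\mathbb R[V]^H$ onto $\mathbb R[\mathcal N]^H$, so we may count generators of $\mathbb R[V]^H$. Complexification does not change their minimal number.

*Infinite and small groups.* If $H$ is infinite, $X$ is collinear and $H$ is $O(2)$ or $O(2)\times\mathbb Z_2$. The $O(2)$ invariants are generated by the longitudinal coordinates and the transverse scalar products [14]. Choose these $O(n^2)$ generators to be even or odd under $\mathbb Z_2$. The even ones and the products of two odd ones give $O(n^4)$ generators. If $|H|\le\max(120,n^{2/3})$, Noether's bound gives at most $(3n+1)^{|H|}\le\Delta$ generators.

*Large finite groups.* By the classification of point groups, every remaining $H$ preserves a line, so $H\subset O(2)\times O(1)$. The subgroup $H_0=H\cap(SO(2)\times O(1))$ is abelian and has index at most two. It acts on the transverse plane by a character $\chi$, of order $m$ say, and on the axis by a sign character $\epsilon$.

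Let $k$ be the number of atoms on the axis. There is an off-axis atom, and each off-axis $H_0$-orbit has at least $m$ atoms. Thus

$$|H_0|\le2m,\qquad m>n^{2/3}/4,\qquad k+m\le n.$$

Choose coordinates that are eigenvectors of $H_0$, and call their characters *weights*. They are of three kinds.

1. *Off-axis variables.* An orbit contributes a representation induced from a three-dimensional one. By Frobenius reciprocity, each weight occurs at most three times per orbit, and so at most $3n/m$ times in total.
2. *Longitudinal variables of axial atoms.* There are $k$ of them, with weights $1$ or $\epsilon$.
3. *Transverse variables of axial atoms.* There are $k$ "positive" variables and $k$ "negative" ones with the inverse weights. If $\epsilon=1$, all positive variables have weight $\chi$. Otherwise the axial atoms come in opposite pairs, and there are two types of positive variable: $k/2$ of weight $\chi$ and $k/2$ of weight $\chi\epsilon$.

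The ring $\mathbb C[V]^{H_0}$ is generated by the *irreducible* invariant monomials, those with no proper nonconstant invariant divisor. They have degree at most $2m$. We count their three factors separately.

By the zero-sum theorem, an irreducible monomial involves at most $t=O(\sqrt m)$ distinct weights. Its off-axis factor is specified by these weights and by the exponents of at most $3tn/m$ variables. This gives at most $(2m+1)^{t+3tn/m}\le\Delta$ choices. Its longitudinal factor has degree at most two, which gives at most $(n+1)^2$ choices.

Among any three positive variables, counted with multiplicity, two have the same type, and their product has weight $\chi^2$. Three negative variables likewise yield $\chi^{-2}$. An irreducible monomial therefore has degree at most two in the variables of one sign. At the cost of a factor $2(n+1)^2$, it remains to count the possible positive factors.

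If $\epsilon=1$, any $m$ positive variables have invariant product, so the positive degree is at most $m$. The same bound holds if both types occur. Indeed, suppose they occur $a\ge1$ and $b\ge1$ times, with $a+b>m$. A divisor of degree $m$ can contain any number of variables of the second type from $\max(0,m-a)$ to $\min(b,m)$. This range contains two consecutive integers, and an even choice gives a proper invariant divisor. These cases contribute at most $\binom{k+m}{m}\le2^n$ choices.

If $\epsilon\ne1$ and only one type occurs, we count monomials of degree at most $2m$ in $k/2$ variables. The binomial theorem, applied to $\frac14+\frac34$, gives

$$\binom{k/2+2m}{2m}\le4^{k/2}\Big(\frac43\Big)^{2m}\le2^{k+m}\le2^n.$$

There are consequently at most $2^n\Delta$ irreducible monomials. At most $\Delta$ of them have transverse degree four or less. This settles the case $H=H_0$.

*Groups of dihedral type.* Otherwise take $\kappa\in H\setminus H_0$. It is an involution and inverts all weights. Put $\operatorname{Tr}p=p+\kappa p$. The traces of $H_0$-invariant monomials span $\mathbb C[V]^H$.

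Write $\equiv$ for equality modulo the square of the positive-degree ideal of this ring. If $p$ and $p'$ are $H_0$-invariant and homogeneous of positive degree, expanding $\operatorname{Tr}p\cdot\operatorname{Tr}p'$ gives

$$\operatorname{Tr}(pp')\equiv-\operatorname{Tr}(p\,\kappa p'). \tag{S5}$$

For a product of three such factors, apply Eq. (S5) to each factor in turn. Since $\operatorname{Tr}\circ\,\kappa=\operatorname{Tr}$, the trace is equivalent to its own negative, and hence to zero.

Next let $a,b,c,d$ be nonconstant monomials of weights $\omega,\omega^{-1},\omega,\omega^{-1}$. Applying Eq. (S5) successively to the invariant factors $cd$, $a\,\kappa c$ and $\kappa a\,\kappa d$ gives

$$\operatorname{Tr}(abcd)\equiv-\operatorname{Tr}(a\,b\,\kappa c\,\kappa d)\equiv\operatorname{Tr}(\kappa a\,b\,c\,\kappa d)\equiv-\operatorname{Tr}(abcd).$$

This trace is also equivalent to zero.

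An invariant monomial of transverse degree at least five contains two transverse variables of the same sign and type. It thus splits into nonconstant factors of weights $\chi^2$ and $\chi^{-2}$. By the last identity, the trace of a product of two such monomials is equivalent to zero.

It follows that $\mathbb C[V]^H$ is generated by the traces of irreducible monomials and of products of two of them, one of which has transverse degree at most four. There are at most $2^n\Delta$ of these. This completes the proof of Theorem 1. ∎

### C. Hard cores, symmetric sites and total energies

*Proof of Theorem 2(a).* Comparing volumes gives $n\le(2R+1)^3$. A regular polygon with sides longer than $1$ and radius less than $R$ has at most $2\pi R$ vertices. Every finite point group that occurs therefore has order $O(R)$. Noether's bound, the collinear estimate above and Lemma 2 give the upper bound $\exp[O(R\log R)]$.

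For the lower bound, take $m=\lfloor R/4\rfloor$. Place rings with radius and height on a grid of spacing $2$ in $[R/4,R/2]^2$, perturbed slightly so that they lie on distinct spheres. For large $R$, all interatomic distances exceed $1$ and there are at least $(R/8)^2$ rings. Equation (S4) gives $D\ge(k/m)^m\ge\exp(cR\log R)$. ∎

*Proof of Theorem 2(b).* A nonidentity element of $H$ fixes a subspace of $V$ of dimension at most $2n$. Each fixed atom contributes at most two dimensions, and each longer cycle of atoms at most three. The space of the variables $w'$ thus has dimension at least $n-3$.

This space has no linear invariants, so a basis of its quadratic invariants belongs to a minimal generating set. If $\phi$ is its character, the number of these quadratic invariants is

$$\frac1{2|H|}\sum_{h\in H}\big[\phi(h)^2+\phi(h^2)\big]\ge\frac{(n-3)^2}{2|H|}.$$

Here $\phi$ is real, and $\sum_h\phi(h^2)\ge0$ because finite subgroups of $O(3)$ have no irreducible representations of quaternionic type. The necessity argument of Lemma 1 finishes the proof. ∎

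*Proof of Theorem 2(c).* Use one ring with $m=s$, and $k=n-s\ge2$ axial atoms, all inside the open unit ball. Put the ring and $k_1=\lceil k/2\rceil$ axial atoms near the north pole. Put the other $k_2=\lfloor k/2\rfloor$ near the south pole. Since $\rho<2$, we can arrange that the two groups are more than $\max(\rho,1)$ apart.

Call $z^\alpha$ *mixed* if it involves variables from both groups. The site energy of a noncentral atom is locally independent of the opposite group, so its Taylor series contains no mixed monomials. By Eq. (S3), the mixed coefficients of degree $s$ of the total model energy lie in a fixed real subspace of dimension at most $D$.

Among the $\binom{n-1}{s}$ monomials of degree $s$, the unmixed fraction is

$$\sum_{i=1}^2\prod_{j=0}^{s-1}\frac{k_i+j}{k+j}\le\frac{k_1(k_1+1)+k_2(k_2+1)}{k(k+1)}\le\frac23.$$

Hence the coefficient vector of some mixed $\operatorname{Re}z^\alpha$ is at a positive distance from that subspace.

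Extend this polynomial to a target $f$ supported where all $|\mathbf r_j|<1$. Define the potential by summing $f$ over all centers and all $n$-element sets of other atoms. Near our cluster only the central term is nonzero, because every other atom is more than a unit distance from the opposite group. The positive distance gives the required error. ∎

## IV. Proof of the Bounds for Tagged Neighbors

### A. Exact representations

Place the tags in the first $N$ positions and let $K=SO(3)\times S_{n-N}$. Suppose that $U\subset M_n$ is open and $K$-invariant, and that every environment under consideration has a choice of tags lying in $U$.

Let $\eta$ be a smooth $K$-invariant map on $M_n$ that is $\infty$-complete on $U$. Let $u\ge0$ be smooth, $K$-invariant and positive exactly on $U$. Such a function is obtained by averaging any smooth nonnegative function with zero set $M_n\setminus U$. We claim that $\xi=(u,\eta)$ gives Eq. (3).

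Given a compact invariant $\Omega$, choose $\delta>0$ such that every $X\in\Omega$ has a choice of tags $\mathbf a$ with $u(X;\mathbf a)>2\delta$. Take a smooth $\beta$ that vanishes on $(-\infty,2\delta]$ and is positive elsewhere. The weights

$$\omega(X;\mathbf a)=\frac{\beta(u(X;\mathbf a))}{\sum_{\mathbf a'}\beta(u(X;\mathbf a'))}$$

are smooth near $\Omega$ and sum to one. Completeness of $\eta$ gives $\omega f=F\circ\eta$ on the compact set $\Omega\cap\{u\ge\delta\}\subset U$.

Choose a smooth $\beta_0$ that equals $0$ below $\delta$ and $1$ above $2\delta$. Then $\psi(u,\eta)=\beta_0(u)F(\eta)$ equals $\omega f$ on all of $\Omega$. Summing over the tags proves the claim.

*One tag.* Let $U$ consist of the collinear environments and those whose stabilizer in $K$ has order at most five. A collinear environment has stabilizer $SO(2)$, which permutes no atoms. By the slice theorem, nearby non-collinear environments have trivial stabilizer, and $U$ is open.

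Every environment has a tag in $U$. Indeed, the rotation group of a non-collinear environment is cyclic, dihedral or polyhedral. In the first two cases, an atom off the principal axis has a stabilizer of order at most two. In the last case, every atom has a stabilizer of order at most five.

The $SO(2)$ invariants of scalars and planar vectors are generated in degree at most two [14]. Together with Noether's bound, this gives $E_\infty\le\binom{3n+5}{5}$ on $U$. Lemma 2 supplies a polynomial $\eta$ with $O(n^5)$ components.

*Two tags.* Let $U$ consist of the collinear environments and those with trivial stabilizer in $K$. It is open for the same reason, and it contains every tagging by two linearly independent vectors. Now $E_\infty\le\binom{3n+2}{2}$, so $O(n^2)$ features suffice.

*Two tags, without collinear environments.* Take $u=|\mathbf r_1\times\mathbf r_2|^2$ and $U=\{u>0\}$. Set

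$$\gamma=\big(|\mathbf r_1|^2,\ \mathbf r_1\!\cdot\mathbf r_2,\ |\mathbf r_2|^2\big),\qquad \mathbf y_j=\big(\mathbf r_1\!\cdot\mathbf r_j,\ \mathbf r_2\!\cdot\mathbf r_j,\ (\mathbf r_1\times\mathbf r_2)\cdot\mathbf r_j\big).$$

Then $(\gamma,\mathbf y_3,\dots,\mathbf y_n)$ are smooth coordinates on $U/SO(3)$, and the $\mathbf y_j$ are distinct.

The group $S_{n-2}$ acts freely on tuples of distinct points. Its invariants are generated by the power sums $\sum_{j\ge3}\mathbf y_j^\alpha$ with $|\alpha|\le n-2$ [14]. Apply Lemma 2 with $\dim V=E_\infty=3n-6$. It gives $6n-11$ linear combinations of power sums that separate orbits and have Jacobian of full rank.

Together with $\gamma$, these are $6n-8$ features that separate the $K$-orbits in $U$ and have rank $3n-3$. They are $\infty$-complete on $U$ by Lemma 1. No extra feature is needed for $u$, which is a polynomial in $\gamma$.

Including $j=1,2$ in the power sums adds polynomials in $\gamma$, which is a smooth invertible change of features. Also $\gamma=\sum_j\gamma/n$. The features therefore have the form stated in Theorem 3(c).

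### B. Optimality

*Pair energies.* Let $n=12(k+1)$, and let $X$ consist of $k+1$ dilates of one regular icosahedron centered at the origin. Fix one shell and translate the others rigidly by $\mathbf w_1,\dots,\mathbf w_k\in\mathbb R^3$. The extension principle applies to this space of displacements.

Fix an integer $J\ge1$. By the character formula, the real spherical harmonics of degree $t$ that are invariant under icosahedral rotations form a space of dimension $(2t+1)/60+O(1)$. For a large even $t$, depending only on $J$, this space contains a nonzero $h$ with no components of azimuthal number $|\mu|\le5J$ about one fivefold axis. By invariance, the same holds about every fivefold axis.

For a homogeneous polynomial $p$ of degree $t$ in the displacements, define

$$(\mathcal Tp)(c_1,\dots,c_k)=\int_{S^2}h(\mathbf e)\,p(c_1\mathbf e,\dots,c_k\mathbf e)\,d\mathbf e .$$

Regard $h$ as a homogeneous harmonic polynomial. Since $t$ is even, $h(\sum_lb_l\mathbf w_l)$ is invariant under the full point group of $X$ for each $b\in\mathbb R^k$, and so extends to a target. Its image under $\mathcal T$ is $\|h\|^2(b\cdot c)^t$. These images span all forms of degree $t$ in $c$, a space of dimension at least $k^t/t!$.

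Now take any $q$ pair features and fix a tag $a$. Decompose the Taylor series of each feature into pieces of definite degree and definite azimuthal number $\mu$ about $\mathbf r_a$. The fivefold rotation about this axis preserves the tagged environment, so $5$ divides $\mu$. Call a piece *charged* if $\mu\ne0$. A charged piece has degree at least $|\mu|\ge5$, and there are $O_t(q)$ charged pieces of degree at most $t$.

The Taylor term of degree $t$ of $\psi(\xi(X+w;a))$ is a linear combination of products $PQ$. Here $P$ is a possibly empty product of charged pieces, of total degree $d$, and $Q$ has degree $t-d$ and azimuthal number zero.

If $d\le5J$, the azimuthal number of $PQ$ has absolute value at most $5J$, so $\mathcal T(PQ)=0$. For larger $d$, there are $O_t(q^{d/5})$ choices of $P$, and $Q$ lies in a space of dimension $O_t(k^{t-d})$. None of these spaces depends on $\psi$. Summing over the $n$ tags, exact representation requires

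$$\frac{k^t}{t!}\le C_t\,n\sum_{5J<d\le t}q^{d/5}k^{t-d}.$$

Either $q\ge k^5$, or this inequality gives $(q/k^5)^J\ge c_t/n$. In both cases $q\ge c_Jn^{5-1/J}$. Since $J$ is arbitrary, Theorem 3(a) follows.

*Triplet energies.* Take a collinear $X$ whose atoms have distinct distances from the origin. Fix one atom and displace the others transversely by $\mathbf w_2,\dots,\mathbf w_n$. Every product of $t$ scalar products $\mathbf w_j\cdot\mathbf w_l$ extends to a target. Restricting to $\mathbf w_j=x_j\mathbf e$, for one transverse unit vector $\mathbf e$, gives every monomial of degree $2t$ in the $n-1$ variables $x_j$.

Rotation by $\pi$ about the axis fixes every atom of $X$, so every triplet feature is even in $x$. The Taylor term of degree $2t$ of a triplet energy is then a fixed linear function of the derivatives of $\psi$ of order at most $t$ at one point. With $q$ features we must have

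$$n^2\binom{q+t}{t}\ge\frac{(n-1)^{2t}}{(2t)!}.$$

Hence $q+t\ge c_tn^{2-2/t}$ for every $t$, which proves Theorem 3(b).

Finally, near an environment without symmetry, targets are arbitrary smooth functions of $3n-3$ slice coordinates. Counting Taylor polynomials of degree at most $t$ gives $n^2\binom{q+t}{t}\ge\binom{3n-3+t}{t}$. Letting $t\to\infty$ gives $q\ge3n-3$. This completes the proof of Theorem 3. ∎

### C. Convergence of polynomial decoders

To prove Corollary 4, use one ring with $m=s$ and $k=n-s$ axial atoms. Let $\Omega$ be a small cube centered at $X$ in $X+W$.

The polynomial generators $\sigma$ are $\infty$-complete. By Eq. (S3), the real span of the $v(\sigma_i)$ thus has dimension at least $\binom{n-1}{s}$. Some $f=\sigma_i$ therefore has $v(f)$ at a positive distance from the real span of the $v(\xi_p)$. It follows that, for every $F$, some derivative of order $s$ of $f-F\circ\xi$ along $W$ has size at least $c'>0$ at $X$.

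If $F$ has degree $L$, this difference is a polynomial of degree $O(L)$. Bernstein's inequality [15] bounds its derivatives of order $s$ at the center of the cube by $O(L^s)$ times its supremum on the cube. This proves the lower bound.

For the upper bound, Theorem 3(c) represents $f$ with a smooth $\psi$. By Jackson's theorem [15], polynomials of degree $L$ approximate a smooth function on a cube with error $O(L^{-k})$ for every $k$. Summing over the $n(n-1)$ triplets preserves this rate. ∎

## V. Connection to related results

### A. Connection to separating invariants and ML architectures

Dym and Gortler [6] and Maennel, Unke and Müller [7] obtain linearly many separating features by generic projection. Lemma 2 uses that idea, with an additional rank condition. Hordan, Derksen, Petrache and Dym [16] show that the polynomial degree needed to separate three-dimensional point clouds is $\Theta(n^2)$. Their lower bound also uses a cyclic group acting on a plane of configurations. These results concern separation, and do not give the number of features needed for smooth decoding.

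Singular descriptor Jacobians at symmetric structures were studied by Pozdnyakov *et al.* [17]. Cahill, Iverson and Mixon [18] related such singularities to the failure of bi-Lipschitz bounds for differentiable invariants. Zweig and Bruna [19] proved an exponential separation between permutation-invariant architectures in which the dimension of the points grows. Here that dimension is three throughout.

The weights in Sec. IV A are an instance of weighted frame averaging, due to Pozdnyakov and Ceriotti [20] and to Dym, Lawrence and Siegel [21]. The local coordinates there are those underlying Ref. [5]. What Theorem 3 adds is the number of features needed for exact smooth representation, with matching lower bounds.

### B. Connection to invariant theory

The local description of smooth invariants by minimal generators comes from Schwarz [11] and Mather [22]. Lemma 1 is a version for orbit spaces of Nachbin's approximation theorem [23].

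Bounding the number of polynomial generators from below through a slice with cyclic stabilizer goes back to Kac's work on binary forms [24]. The resulting zero-sum counting problem was studied by Dixmier, Erdős and Nicolas [25]. The reductions based on Eq. (S5) follow ideas used to bound degrees for groups of dihedral type [26,27]. To our knowledge, the growth rates in Theorems 1–3 and the resulting separation between atom-centered and tagged models are new.
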